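# Elastic Network Slicing in Heavy Traffic: Which Slices Bear the Congestion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Share Constrained Slicing (SCS), each network slice divides a fixed share among its current users. Simulations by Zheng and de Veciana suggest that this raises perceived throughput without harming mean delay. We ask which slices hold the backlog when such a network is nearly saturated. We consider $R$ parallel resources, each with spare capacity of order $\epsilon$ and each carrying traffic from every slice. Arrivals are Poisson, each user needs one resource, and workloads are exponential with slice-dependent means. We show that, as $\epsilon\to0$, the scaled stationary backlogs are given by the shadow prices of a proportional fairness problem on the *transposed* network, in which resources act as users and slices act as links. For generic shares, at most $R$ slices are congested at a time, and the others hold finitely many users in the limit.

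Suppose further that the traffic mix is not the same at all resources. Then, for any fixed weights of discriminatory processor sharing (DPS) and all small $\epsilon$, some shares give each slice exactly its DPS mean delay, while the mean throughput of every slice at every resource stays bounded away from zero. Under DPS this throughput is $O(\epsilon\log(1/\epsilon))$. For two symmetric slices on a single resource, we show that the gain is of exact order $\log(1/\epsilon)$.

## I. Introduction

Tenants of a shared wireless or edge infrastructure want to be protected from one another's traffic. They also want their allocations to follow their users from site to site. Share Constrained Slicing (SCS), proposed by Zheng and de Veciana [1], addresses both needs. Each slice splits a fixed share among its active users, and resources are allocated according to the resulting weights.

The simulations in [1] show an unexpected side effect. With elastic traffic, SCS gives about the same mean delays as discriminatory processor sharing (DPS), but a higher perceived throughput. The authors conjecture that SCS keeps the busy periods of different slices apart. This suggests a more basic question. A nearly saturated network must hold a large backlog somewhere. *Which slices hold it?*

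For the classical schemes the answer is known. Under DPS, all classes hold fixed fractions of the backlog [4], [5]. Under weighted proportional fairness, every route through a congested link is congested [6], [7]. Under generalized processor sharing (GPS) on one server, Ramanan and Reiman [8] identify a fixed set of classes whose backlog vanishes on the diffusion scale. Theirs is the closest result to ours, since SCS reduces to GPS on one resource.

With several resources these results do not apply, because a slice's weight at one resource depends on its queues at all the others. Share-constrained weights have been analyzed for fixed populations [3], and for users whose sojourn times do not depend on their allocations [2]. To our knowledge, no heavy-traffic limit has been obtained for them with elastic users.

*Contributions:* We study parallel resources, the setting in which [1] establishes load-driven elasticity. Arrivals are Poisson, workloads are exponential with slice-dependent means, every slice uses every resource, and all resources approach critical load.

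We first determine the stationary heavy-traffic behavior (Theorem 1). The workloads at the resources define a proportional fairness problem with one constraint per slice. A slice's scaled backlog is proportional to the multiplier of its constraint. A slice whose constraint is slack holds finitely many users even without scaling. The congested set is therefore random in general, and for generic shares it contains at most as many slices as there are resources.

We then quantify the effect observed in [1]. For two symmetric slices on one resource, SCS improves mean throughput by a factor of order $\log(1/\epsilon)$ (Theorem 2). If the traffic mix differs across resources, load-proportional shares keep the throughput of *every* class bounded away from zero (Theorem 3). Neither DPS nor per-resource GPS with fixed parameters can do this. Other shares do the same while exactly reproducing the slice mean delays of any given DPS scheme (Theorem 4).

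Our main proof uses an entropy function of the kind employed by Bramson [10] and Massoulié [11]. Its form is that of a multiclass queueing network, whose connection with proportional fairness is developed by Walton [12]. We treat fast coordinates by compactification and averaging, as in Hunt and Kurtz [13]. We also use occupation measures in a way familiar from stochastic persistence [14].

*Paper organization:* Section II gives the model and two preliminary estimates. Section III studies the transposed problem, and Section IV proves the heavy-traffic theorem. Section V compares the performance of the schemes, and Section VI concludes.

## II. Resource Sharing on Parallel Resources

There are $V\ge2$ slices and $R\ge1$ resources. Users of class $(v,r)$ belong to slice $v$ and need only resource $r$, which works at speed $\kappa_r>0$. Their workloads are independent and exponential with mean $1/\mu_v$. They arrive as independent Poisson processes of rates $\mu_v\kappa_r\rho^\epsilon_{vr}$, where
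$$\rho^\epsilon_{vr}=(1-\gamma_r\epsilon)\rho_{vr},\qquad \rho_{vr}>0,\qquad \sum_v\rho_{vr}=1,\qquad\gamma_r>0 .$$
Thus resource $r$ has load $1-\gamma_r\epsilon$, of which slice $v$ brings the fraction $\rho_{vr}$. We call the loads *heterogeneous* if $\rho_{vr}$ varies with $r$ for some $v$.

Let $n_{vr}$ be the number of class-$(v,r)$ users, and put $n^v=\sum_rn_{vr}$ and $n_r=\sum_vn_{vr}$. We write $|\cdot|$ for the sum of a vector's entries. Class $(v,r)$ receives a fraction $\phi_{vr}$ of resource $r$ and divides it equally among its users. We use the conventions $0/0=0$ and $0\log0=0$.

**Definition 1. Sharing schemes.** Let the shares $s_v>0$ sum to one. Under **SCS**,
$$q_{vr}=\frac{s_vn_{vr}}{n^v},\qquad Q_r=\sum_vq_{vr},\qquad \phi_{vr}=\frac{q_{vr}}{Q_r}.\tag{1}$$
**DPS** with weights $\theta_v>0$ replaces $q_{vr}$ by $\theta_vn_{vr}$. Per-resource **GPS** replaces it by $s_v\mathbf 1\{n_{vr}>0\}$.

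In this setting, (1) is the $\alpha$-SCS allocation of [1] with equal intra-slice weights, for every $\alpha\in(0,\infty]$.

Let $N=N^\epsilon$ denote the stationary state. If a typical class-$(v,r)$ user has workload $B$ and delay $T$, its mean *perceived throughput* is
$$\Gamma_{vr}=\mathbb E[B/T].$$
This is the metric simulated in [1]; see [9] for throughput measures in processor-sharing queues. The mean delay of a slice is the average of $T$ over all its users. Unless stated otherwise, the constants $c,C>0$ depend only on $\rho,\mu,\kappa,\gamma$.

We repeatedly use *rate conservation* in the following form. Consider a stationary Markov chain with bounded rates, and any real function $F$ of its state. The flux into $\{F>t\}$ equals the flux out. Integrating over $t$ shows that the upward and downward variations of $F$ have the same mean rate. If that rate is finite, the drift of $F$ is integrable and has mean zero.

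**Lemma 1.** Each scheme is positive recurrent. Put $W^\epsilon_r=\sum_vN_{vr}/\mu_v$ and $m_r=\gamma_r^{-1}\sum_v\rho_{vr}/\mu_v$. For any shares or weights, possibly depending on $\epsilon$:

(a) $\mathbb E[\epsilon W_r^\epsilon]=(1-\gamma_r\epsilon)m_r$ and $\mathbb E[(\epsilon W^\epsilon_r)^2]\le C$.

(b) $\epsilon W^\epsilon$ converges in law to a vector of independent exponentials with means $m_r$.

(c) $\mathbb P(N_r\le k)\le C\epsilon(k+1)$ for all $k\ge0$.

**Remark:** Part (a) is the usual conservation law. By Little's law, none of the schemes can give every slice a smaller mean delay than another scheme does.

*Proof:* Each resource is work conserving, so the amounts of unfinished work $Z_r$ evolve as independent M/G/1 workloads. The probability that all of them vanish tends, as time grows, to $\prod_r\gamma_r\epsilon>0$. The chain is irreducible, so it is positive recurrent.

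By the Pollaczek–Khinchine formula, the stationary $Z_r$ is a sum of $k$ independent variables with probability $\gamma_r\epsilon(1-\gamma_r\epsilon)^k$. Each summand has the mixture law $\sum_v\rho_{vr}\mathrm{Exp}(\mu_v)$. This gives (a) and (b) with $Z$ in place of $W^\epsilon$. It also gives $\mathbb P(Z_r\le z)\le\gamma_r\epsilon(1+\mu_{\max}z)$.

Given $N$, the residual workloads are independent exponentials. Hence $\mathbb E[Z_r\mid N]=W^\epsilon_r$ and $\mathrm{Var}(Z_r\mid N)\le W_r^\epsilon/\mu_{\min}$, which yields (a) and (b). On $\{N_r\le k\}$, Markov's inequality gives $\mathbb P(Z_r\le 2k/\mu_{\min}\mid N)\ge\frac12$, which yields (c). ∎

**Lemma 2.** Under SCS,
$$c\,s_v^2\;\mathbb E\frac1{N^v+1}\ \le\ \Gamma_{vr}\ \le\ C\,\mathbb E\frac1{N_{vr}+1}.\tag{2}$$
The upper bound also holds under GPS. Under DPS, $\Gamma_{vr}\le C(\theta_v/\theta_{\min})\,\mathbb E[1/(N_r+1)]$.

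*Proof:* Poisson arrivals see the stationary law, so we condition on the state $n$ found by the user. Let $\hat\mu=\max_{v,r}\mu_v\kappa_r$.

For the upper bounds, take $k=n_{vr}$ and $a=1$ under SCS or GPS. Take $k=n_r$ and $a=\theta_v/\theta_{\min}$ under DPS. Since $B/T\le\kappa_r$, we may assume $k\ge1$. Put $t=k/(4\hat\mu)$.

Departures from resource $r$ are dominated by a Poisson process of rate $\hat\mu$. By Chebyshev's inequality, more than $k/2$ of them occur by time $t$ with probability at most $4/k$. Outside that event, the user's rate is at most $2a\kappa_r/k$ up to time $t$, so $B/T\le 2a\kappa_r/k+B/t$. The conditional mean of $B/T$ is thus at most $Ca/k$.

For the lower bound, take $k=n^v+1$ and $t=k/(2R\hat\mu)$. With probability at least $\frac12$, independently of $B$, at most $k$ further users join slice $v$ by time $t$. Since $Q_r\le1$, the user's rate is then at least $\kappa_rs_v/(2k)$ up to time $\min(t,T)$. The event $B\le\kappa_rs_v/(4R\hat\mu)$ has probability at least $cs_v$. On both events together, $T\le t$ and $B/T\ge\kappa_rs_v/(2k)$. ∎

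## III. Static Analysis

### A. The transposed problem

**Definition 2. Transposed problem.** For $w\in(0,\infty)^R$, let $p(w)$ be the unique solution of
$$\max_{p>0}\Big\{\sum_rw_r\log p_r\ :\ \sum_r\rho_{vr}p_r\le s_v\ \text{ for all }v\Big\}.\tag{3}$$
Slice $v$ is *tight* at $w$ if its constraint holds with equality at $p(w)$, and *slack* otherwise.

Problem (3) is weighted proportional fairness [17] with the roles exchanged. Resource $r$ is a user of weight $w_r$, and slice $v$ is a link of capacity $s_v$. A positive vector $p$ solves (3) if and only if there is a *multiplier* $y\ge0$ with
$$w_r=p_r\sum_v\rho_{vr}y_v,\qquad \sum_r\rho_{vr}p_r\le s_v\ \text{ with equality if }y_v>0.\tag{4}$$
These conditions imply $\sum_vs_vy_v=|w|$. Their solutions are thus locally bounded in $w$, and limits of solutions are solutions. It follows that $p(w)$ is continuous, and so is the multiplier if it is always unique.

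**Definition 3. Dominance and nondegeneracy.** Slice $v$ is *dominant* if $\rho_{vr}/s_v\ge\rho_{ur}/s_u$ for all $u$ and $r$. The shares are *nondegenerate* if, at every feasible $p>0$, the rows $(\rho_{vr})_r$ of the constraints holding with equality are linearly independent.

A dominant slice has the largest load per unit share at every resource. Nondegeneracy holds outside finitely many hyperplanes, because a linear relation among tight rows forces the same relation among their shares.

### B. Which slices can be tight

**Proposition 1.**

(a) A slice that is not dominant is slack on a nonempty open set of $w$. If some slice is dominant, every non-dominant slice is slack for all $w$.

(b) Let
$$s_v^*=\min\Big\{\sum_{u\ne v}a_us_u\ :\ a\ge0,\ \sum_{u\ne v}a_u\rho_{ur}\ge\rho_{vr}\ \text{ for all }r\Big\}.$$
If $s_v>s_v^*$, slice $v$ is slack for all $w$. If $s_v<s_v^*$, there is a nonempty open set of $w$ on which every multiplier has $y_v>0$.

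(c) For nondegenerate shares, the multiplier $y(w)$ is unique and at most $R$ slices are tight. For almost every $w$, the tight slices are exactly those with $y_v(w)>0$. A nonempty set $S$ is the tight set for a set of $w$ of positive measure if and only if some feasible $p>0$ meets exactly the constraints in $S$ with equality.

**Remark:** The threshold $s_v^*$ is the cheapest way to cover slice $v$'s load by a combination of the other slices' loads, each priced at its share.

*Proof:* (a) Suppose $\rho_{ur}/s_u>\rho_{vr}/s_v$. Feasibility gives $p_r\le s_u/\rho_{ur}$. Since $|y|\ge|w|$, (4) gives $p_{r'}\le w_{r'}/(\rho_{\min}|w|)$ for every $r'$. Hence
$$\sum_{r'}\rho_{vr'}p_{r'}\le\frac{\rho_{vr}s_u}{\rho_{ur}}+\frac{1-w_r/|w|}{\rho_{\min}},$$
which is less than $s_v$ when $w_r/|w|$ is close to one.

If $v$ is dominant and $u$ is not, then $\rho_{ur}/s_u\le\rho_{vr}/s_v$ for all $r$, strictly for some $r$. So $\sum_r\rho_{ur}p_r/s_u<1$ at every feasible $p>0$.

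(b) By linear programming duality, $s_v^*$ is the maximum of $\sum_r\rho_{vr}p_r$ over all $p\ge0$ satisfying the other constraints. This proves the first claim.

If $s_v<s_v^*$, some $p>0$ satisfies the other constraints and violates that of $v$. Scale $p$ up until the constraint of some $u\ne v$ holds with equality. For $w_r=\rho_{ur}p_r$, this $p$ solves (3) with constraint $v$ deleted. By continuity, the solution of the reduced problem violates constraint $v$ for all nearby $w$. For those $w$, (4) has no solution with $y_v=0$.

(c) The first two claims follow from linear independence. Consider the $w$ for which the tight set is $S$ and $y_v=0$ for a given $v\in S$. By (4), they lie in the image of an affine space of pairs $(p,y)$ under a polynomial map. That space has dimension $(R-\#S)+(\#S-1)=R-1$, so the image is a null set.

In the last claim, necessity is immediate. Conversely, given such a $p$, take $w_r=p_r\sum_{v\in S}\rho_{vr}$. Then $y(w)$ is the indicator of $S$, and by continuity the tight set is $S$ on a neighborhood of $w$. ∎

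*Example:* Take two slices with equal shares and two resources. Let $\rho_{11}=\rho_{22}=a>\frac12$ and $\rho_{12}=\rho_{21}=1-a$. Both constraints hold with equality only at $p=(\frac12,\frac12)$. By (4), this is the solution exactly when $1-a\le w_1/|w|\le a$. Slice 2 is slack when $w_1/|w|>a$, and Slice 1 is slack when $w_1/|w|<1-a$.

## IV. Elastic Traffic near Saturation

### A. The stationary limit

**Theorem 1.** Consider SCS as $\epsilon\to0$, with shares $s^\epsilon$ converging to a positive vector $s$. Let $(X,L)$ be any subsequential limit in law of
$$\big(\epsilon N,\ (N^v)_v\big)\in\mathbb R_+^{V\times R}\times\{0,1,\dots,\infty\}^V .$$
Then the variables $W_r=\sum_vX_{vr}/\mu_v$ are independent exponentials with means $m_r$. Almost surely:

(a) There is a multiplier $y$ of Problem (3) at $w=W$ such that
$$X_{vr}=\mu_v\,\rho_{vr}\,y_v\,p_r(W),\qquad \sum_rX_{vr}=\mu_vs_vy_v .\tag{5}$$

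(b) $L_v<\infty$ for every slice that is slack at $W$.

If $s$ is nondegenerate, then $\epsilon N$ converges in law, with convergence of means, to (5) with $y=y(W)$. In that case, almost surely, $L_v=\infty$ if and only if $y_v(W)>0$, and this holds for at most $R$ slices.

**Remark:** Call slice $v$ *congested* if $L_v=\infty$. By Proposition 1(b), a slice with $s_v>s_v^*$ is almost surely uncongested, while one with $s_v<s_v^*$ is congested with positive probability. In the Example with $m_1=m_2$, the ratio $W_1/|W|$ is uniform. For $a=0.6$, each slice is therefore uncongested with probability $0.4$, and both are congested with probability only $0.2$. This is a precise form of the separation conjectured in [1].

One can read $p_r$ as the weight needed to buy a unit of resource $r$. A congested slice spends its whole share on carrying its load, and a slice with money to spare drains.

The difficulty is that a nonempty slice uses its full share however few users it has. The weights of the uncongested slices thus keep fluctuating in the limit, and we have no formula for their law. Lemma 3 shows that the congested slices nevertheless face common prices. Lemma 4 shows that the fluctuations cannot keep a slice uncongested if it is unable to afford those prices.

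### B. The network at critical load

We compactify the state space $\mathbb N^R$ of one slice by the embedding $n\mapsto n/(1+|n|)$. Its closure adds the probability simplex $\Delta$. A point of $\Delta$ represents an infinite population with given proportions at the resources. Let $\mathbb X=(\mathbb N^R\sqcup\Delta)^V$, a compact metric space.

For $x\in\mathbb X$, let $I(x)=\{v:x_v\in\Delta\}$. For $v\in I(x)$, set $q_{vr}(x)=s_vx_{vr}$ and $x\pm e_{vr}=x$. For the other slices, $q_{vr}$ is given by (1), and $x\pm e_{vr}$ adds a class-$(v,r)$ user or removes one if present. The weights and the shifts are continuous on $\mathbb X$. Define $Q_r$ and $\phi_{vr}$ as in (1), and put
$$b_r(x)=\sum_{v\in I(x)}q_{vr}(x)\le Q_r(x).$$

The generator at critical load is
$$\mathcal Af(x)=\sum_{v,r}\mu_v\kappa_r\Big(\rho_{vr}\big[f(x+e_{vr})-f(x)\big]+\phi_{vr}(x)\big[f(x-e_{vr})-f(x)\big]\Big).$$
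A probability measure $\pi$ on $\mathbb X$ is *stationary* if $\int\mathcal Af\,d\pi=0$ for all bounded Borel $f$. This states that two finite measures are equal, so it suffices to check it for continuous $f$.

Jumps do not change the *frozen part* $\xi=(I(x),(x_v)_{v\in I(x)})$. Given $\xi$, the remaining slices form an irreducible countable Markov chain with bounded rates, which we call the $\xi$-chain. If $\pi$ is stationary, then for almost every $\xi$ its conditional law is stationary for the $\xi$-chain. To see this, test against bounded functions of $\xi$ times indicators of single states of that chain.

We call $\xi$ *balanced with prices* $p\in(0,\infty)^R$ if $I\ne\emptyset$ and $q_{vr}=\rho_{vr}p_r$ for all $v\in I$ and all $r$. Summing over $r$ then gives
$$\sum_r\rho_{vr}p_r=s_v\qquad(v\in I).\tag{6}$$

For a finite slice, define
$$F_v=\frac1{\mu_v}\log\Big(\frac{s_v^{\,n^v}}{n^v!}\prod_r\frac{n_{vr}!}{\rho_{vr}^{\,n_{vr}}}\Big).$$
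Removing a class-$(v,r)$ user subtracts exactly $\mu_v^{-1}\log(q_{vr}/\rho_{vr})$ from $F_v$. Hence $\mathcal AF_v=g_v$, where
$$g_v(x)=\sum_r\kappa_r\Big(\rho_{vr}\log\frac{q_{vr}(x+e_{vr})}{\rho_{vr}}-\phi_{vr}(x)\log\frac{q_{vr}(x)}{\rho_{vr}}\Big).\tag{7}$$
We use (7) to define $g_v\in[-\infty,\infty)$ for infinite slices too, and put $g=\sum_vg_v$.

Note that $\phi_{vr}\log q_{vr}=\phi_{vr}\log\phi_{vr}+\phi_{vr}\log Q_r$. Consequently, wherever all $Q_r>0$, the function $g_v$ is jointly continuous in $(x,s,\rho)$ as a map into $[-\infty,\infty)$. Also, since $t\log(1/t)\le1/e$, the positive parts of the $2R$ terms in (7) sum to at most
$$\sum_r\kappa_r\big(1+\mathbf 1\{Q_r>0\}\log(1/Q_r)\big).\tag{8}$$
So (8) bounds $g_v$ from above. For a finite slice, it also bounds the rate of upward variation of $F_v$.

**Lemma 3.** Let $\pi$ be stationary. Suppose that, for all $r$, $b_r>0$ almost surely and $\int\log(1/Q_r)\,d\pi<\infty$. If $\int g\,d\pi\ge0$, then the frozen part is almost surely balanced.

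*Proof:* By (8), the positive part of $g$ is integrable, so we may condition on $\xi$. Write a bar for conditional means.

Let $u\notin I$. Rate conservation for $n_{ur}$ gives $\bar\phi_{ur}=\rho_{ur}$. Since $Q_r\ge b_r>0$, the quantity (8) is bounded on the $\xi$-chain. Rate conservation for $F_u$ therefore gives $\bar g_u=0$.

At each resource, both the $\phi_{vr}$ and the $\rho_{vr}$ sum to one. It follows that
$$\sum_{v\in I}(\rho_{vr}-\bar\phi_{vr})=0 .\tag{9}$$
The slices in $I$ are served in proportion to their fixed weights. Hence $\bar\phi_{vr}=q_{vr}/p_r$ for $v\in I$, where $p_r=b_r/\sum_{v\in I}\rho_{vr}>0$.

If $q_{vr}=0$ for some $v\in I$ and some $r$, then $\bar g=-\infty$. Otherwise, by (7) and (9),
$$\bar g=\sum_r\kappa_r\sum_{v\in I}(\rho_{vr}-\bar\phi_{vr})\log\frac{p_r\bar\phi_{vr}}{\rho_{vr}}=\sum_r\kappa_r\sum_{v\in I}(\rho_{vr}-\bar\phi_{vr})\log\frac{\bar\phi_{vr}}{\rho_{vr}} .$$
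Each term on the right is nonpositive, and vanishes only if $\bar\phi_{vr}=\rho_{vr}$. So $\int g\,d\pi\ge0$ forces $\bar\phi_{vr}=\rho_{vr}$ almost surely. This says that $q_{vr}=\rho_{vr}p_r$ for $v\in I$. ∎

**Lemma 4.** Let $\xi$ be balanced with prices $p$. If the $\xi$-chain has a stationary distribution, then $\sum_r\rho_{ur}p_r\le s_u$ for every $u\notin I$.

*Proof:* The $\xi$-chain is positive recurrent. Suppose that the set $J$ of slices violating the inequality is nonempty. Define
$$H=\sum_{u\notin I}H_u,\qquad H_u=F_u-\frac1{\mu_u}\sum_rn_{ur}\log p_r .$$
Summing over the states of slice $u$ with $k$ users, the multinomial theorem gives
$$\sum_{n^u=k}e^{-\mu_uH_u}=\Big(\frac1{s_u}\sum_r\rho_{ur}p_r\Big)^k .$$
Hence $H_u\ge0$ for $u\notin J$. The sum has polynomially many terms, so $H_u$ is unbounded below for $u\in J$. Thus $H$ is unbounded below, and $H\to-\infty$ forces $\sum_{u\in J}n^u\to\infty$.

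For $v\in I$, balance gives $g_v=\sum_r\kappa_r(\rho_{vr}-\phi_{vr})\log p_r$. Since $\sum_v(\rho_{vr}-\phi_{vr})=0$, we obtain
$$\mathcal AH=\sum_{u\notin I}g_u-\sum_r\kappa_r\log p_r\sum_{u\notin I}(\rho_{ur}-\phi_{ur})=g .$$

Let $K\subset\mathbb X$ be the closed set of states that agree with $\xi$ on the slices in $I$. On $K$ we have $Q_r\ge b_r\ge b_r(\xi)>0$. So on $K$ the function $\phi$ is continuous, and $g$ is upper semicontinuous and bounded above by some constant $C_\xi>0$.

For $h>0$, start the $\xi$-chain in a state with $H\le-2h$, and let $\tau_h$ be the first time that $H>-h$. Since $H=0$ in the empty state, $\mathbb E\tau_h<\infty$. By (8), the upward variation of $H$ up to $\tau_h$ has finite mean. The downward variation is smaller, because $H$ ends above its starting value. We may therefore compensate the jumps of $H$, which gives
$$h\le\mathbb E\big[H(x(\tau_h))-H(x(0))\big]=\mathbb E\int_0^{\tau_h}g(x(t))\,dt\le C_\xi\,\mathbb E\tau_h .$$
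In particular, $\mathbb E\tau_h\to\infty$ as $h\to\infty$.

Consider the occupation measures on $K$,
$$\pi_h(\cdot)=\frac1{\mathbb E\tau_h}\,\mathbb E\int_0^{\tau_h}\mathbf 1\{x(t)\in\cdot\}\,dt .$$
They satisfy $\int g\,d\pi_h\ge0$. For bounded $f$, Dynkin's formula gives $|\int\mathcal Af\,d\pi_h|\le2\|f\|_\infty/\mathbb E\tau_h$. Any weak limit point $\pi$ as $h\to\infty$ is therefore stationary and satisfies $\int g\,d\pi\ge0$.

By Lemma 3, the frozen part is $\pi$-almost surely balanced. Its prices are $p$, because the original slices in $I$ have kept their weights.

For each $k$, the open set $\{\sum_{u\in J}n^u\le k\}$ has $\pi_h$-measure zero for all large $h$. So, $\pi$-almost surely, some $u\in J$ is infinite. By (6), this slice satisfies $\sum_r\rho_{ur}p_r=s_u$, contradicting $u\in J$. ∎

### C. Proof of Theorem 1

The law of $W$ is given by Lemma 1(b). Pass to a further subsequence along which $(\epsilon N,N)$ converges in law in $\mathbb R_+^{V\times R}\times\mathbb X$ to a pair $(X,x)$. By Skorokhod's theorem, we may assume that the convergence is almost sure. Then $L_v=\infty$ exactly when $v\in I(x)$.

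Put $X^v=\sum_rX_{vr}$. If $X^v>0$, then
$$v\in I(x)\quad\text{and}\quad q_{vr}(x)=s_vX_{vr}/X^v.\tag{10}$$
Since every $W_r$ is positive, every $b_r(x)$ is positive. The allocations of the $\epsilon$-systems therefore converge to $\phi(x)$. By bounded convergence applied to continuous test functions, the law $\pi$ of $x$ is stationary.

We next verify the other hypotheses of Lemma 3. In the $\epsilon$-system, $Q_r\ge s^\epsilon_{\min}N_r/|N|$, so
$$\mathbf 1\{Q_r>0\}\log\frac1{Q_r}\le\log\frac1{s^\epsilon_{\min}}+\log^+(\epsilon|N|)+\mathbf 1\{N_r\ge1\}\log^+\frac1{\epsilon N_r}.$$
Lemma 1(c) gives $\mathbb P(0<\epsilon N_r\le z)\le Cz$ for all $z>0$. Together with Lemma 1(a), this shows that the right side is bounded in $L^2$, uniformly in $\epsilon$. By Fatou's lemma, $\log(1/Q_r)$ is $\pi$-integrable.

Define $F_v^\epsilon$ and $g^\epsilon$ using $s^\epsilon$ and $\rho^\epsilon$. The bound (8) still applies, so rate conservation for each $F_v^\epsilon$ gives $\mathbb E\,g^\epsilon(N)=0$. Moreover, $g^\epsilon(N)\to g(x)$ almost surely, and the positive parts are uniformly integrable. The reverse Fatou lemma gives $\int g\,d\pi\ge0$.

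By Lemma 3, the frozen part of $x$ is almost surely balanced, with random prices $p$. Its $\xi$-chain has a stationary distribution, namely the conditional law of $\pi$. By (6) and Lemma 4, $p$ is feasible for (3), with equality for every $v\in I(x)$.

Set $y_v=X^v/(\mu_vs_v)$. By (10), $y$ vanishes outside $I(x)$, and $X_{vr}=\mu_v\rho_{vr}y_vp_r$. Dividing by $\mu_v$ and summing over $v$ gives $W_r=p_r\sum_v\rho_{vr}y_v$. Thus (4) holds and $p=p(W)$, which proves (a). A slack slice cannot lie in $I(x)$, which proves (b).

For nondegenerate shares, $y$ is unique, so all subsequential limits of $\epsilon N$ have the same law. Lemma 1(a) supplies tightness and uniform integrability. The remaining assertions follow from (a), (b) and Proposition 1(c), since $W$ has a density. ∎

## V. Performance Results

We write $f\asymp h$ if $f/h$ stays between positive constants as $\epsilon\to0$.

### A. Single-resource case

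We begin with the symmetric, equal-share configuration simulated in [1]. These shares are degenerate, and we treat the case directly.

**Theorem 2.** Let $R=1$ and $V=2$. Take equal loads, shares and DPS weights, with $\mu_v=\kappa_1=1$ and total load $\varrho=1-\epsilon$. The two schemes give the same mean delays, whereas
$$\Gamma^{\rm SCS}\asymp\epsilon\log^2(1/\epsilon),\qquad\Gamma^{\rm DPS}\asymp\epsilon\log(1/\epsilon).$$
The probability that exactly one slice is busy is $\asymp\epsilon\log(1/\epsilon)$ under SCS and $\asymp\epsilon$ under DPS.

**Remark:** The SCS queue lengths here form the chain solved in [15] and studied in heavy traffic in [16]. The estimates needed for throughput do not require that solution.

*Proof:* Under both schemes, the total number of users $M=N^1+N^2$ satisfies $\mathbb P(M=k)=\epsilon\varrho^k$. By symmetry, the mean delays agree. Put $\ell=\log(1/\epsilon)$.

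DPS with equal weights treats all users as one slice of share one. The proof of Lemma 2 thus gives $\Gamma^{\rm DPS}\asymp\mathbb E[1/(M+1)]=\epsilon\ell/\varrho$. Given $M$, the slice labels are independent and uniform. So exactly one slice is busy with probability $2\epsilon\varrho/(2-\varrho)$.

For SCS, let $a_k=\mathbb P(N^1=k,N^2=0)$, and define $A(z)=\sum_{k\ge1}a_kz^k$ and $G(z)=\mathbb Ez^{N^1}$. Flux balance gives
$$\varrho\,\mathbb P(N^1=k)=\mathbb P(N^1=k+1)+a_{k+1}.$$
By symmetry, $G(0)=\epsilon+A(1)$. Therefore
$$G(z)=\frac{\epsilon+A(1)-A(z)}{1-\varrho z}.\tag{11}$$

Let $D=N^1-N^2$ and $0<z<1$. The drift of the bounded function $z^MD^2$ is
$$(1-z)(1-\varrho z)z^{M-1}D^2+\varrho z^{M+1}+z^{M-1}\mathbf 1\{M\ge1\}-2Mz^{M-1}\mathbf 1\{\text{exactly one slice is busy}\}.$$
Its mean is zero, so
$$4A'(z)=\frac{\epsilon\varrho(1+z)}{1-\varrho z}+(1-z)(1-\varrho z)\,\mathbb E[z^{M-1}D^2].$$
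Since $D^2\le M^2$, the last expectation lies between $0$ and $2\epsilon\varrho/(1-\varrho z)^3$. Using $1-z\le1-\varrho z$, we get
$$\frac{\epsilon\varrho}{4(1-\varrho z)}\le A'(z)\le\frac{\epsilon\varrho}{1-\varrho z}.$$
Hence $A(1)-A(z)$ lies between $\frac14$ and $1$ times $\epsilon\log\frac{1-\varrho z}\epsilon$. At $z=0$, this gives the claim about the probability $2A(1)$ that exactly one slice is busy. Integrating (11) over $[0,1]$ gives
$$\frac\epsilon\varrho\Big(\ell+\frac{\ell^2}8\Big)\le\mathbb E\frac1{N^1+1}\le\frac\epsilon\varrho\Big(\ell+\frac{\ell^2}2\Big).$$
Lemma 2 completes the proof. ∎

### B. Multiple-resource cases

We first record the limitations of the two benchmarks.

**Proposition 2.** Under DPS with fixed weights, $\Gamma_{vr}=O(\epsilon\log(1/\epsilon))$ for every class. Under GPS with fixed shares, $\Gamma_{vr}\to0$ whenever $v$ maximizes $\rho_{vr}/s_v$ at resource $r$.

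*Proof:* We have $\mathbb E[1/(N_r+1)]=\sum_{k\ge0}\mathbb P(N_r\le k)/((k+1)(k+2))$. By Lemma 1(c), this is $O(\epsilon\log(1/\epsilon))$. The claim for DPS follows from Lemma 2.

Under GPS, resource $r$ is by itself an SCS system with $R=1$, so the proofs of Theorem 1 and Lemma 3 apply to it. They give $\bar\phi_{vr}=\rho_{vr}$ for all $v$. The stationary law of the $\xi$-chain charges the empty state. Thus, for $v\notin I$ and $u\in I$,
$$\frac{\rho_{vr}}{s_v}=\mathbb E\Big[\frac{\mathbf 1\{n_{vr}>0\}}{Q_r}\,\Big|\,\xi\Big]<\mathbb E\Big[\frac1{Q_r}\,\Big|\,\xi\Big]=\frac{\rho_{ur}}{s_u}.$$
A maximizing slice is therefore almost surely in $I$, and Lemma 2 applies. ∎

**Theorem 3.** Consider SCS with shares $s^\epsilon$ converging to a positive vector $s$.

(a) If slice $v$ is not dominant for $s$, then $\liminf_{\epsilon\to0}\Gamma_{vr}>0$ for every $r$.

(b) If $v$ is the only dominant slice, then $\Gamma_{vr}\to0$ for every $r$.

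(c) If the loads are heterogeneous and $s_v=\frac1R\sum_r\rho_{vr}$, then $\liminf_{\epsilon\to0}\Gamma_{vr}>0$ for every class.

**Remark:** Under GPS, a slice loses its throughput wherever it has the largest load per unit share. Under SCS, it keeps its throughput at all resources as soon as another slice has a larger load per unit share at one of them.

*Proof:* (a) Along any subsequence as in Theorem 1, $\mathbb E[1/(N^v+1)]\to\mathbb E[1/(L_v+1)]$. Since $W$ has a positive density, this limit is positive by Proposition 1(a) and Theorem 1(b). Every sequence has such a subsequence, so (2) gives the claim.

(b) By Proposition 1(a), all other slices are always slack. Hence $y_v>0$, and (5) gives $X_{vr}>0$ almost surely. Now apply (2).

(c) Here $\sum_r\rho_{vr}/s_v=R$ for every $v$. If one slice were dominant, $\rho_{vr}/s_v$ would therefore not depend on $v$. Since $\sum_v\rho_{vr}=\sum_vs_v=1$, this would give $\rho_{vr}=s_v$ for all $v$ and $r$, contrary to heterogeneity. So (a) applies to every slice. ∎

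The comparisons in [1] trace out trade-off curves as the shares and weights vary. Our last result applies to each point of the DPS curve.

**Theorem 4.** Suppose the loads are heterogeneous, and fix any DPS weights $\theta$. There is $c_\theta>0$ such that, for every sufficiently small $\epsilon$, some shares $s^\epsilon$ have both of the following properties.

(a) Every slice has exactly the same mean delay under SCS as under DPS.

(b) Under SCS, $\Gamma_{vr}\ge c_\theta$ for every class.

In particular, the throughput of every class improves by a factor $\Omega\big(1/(\epsilon\log(1/\epsilon))\big)$.

**Remark:** By Lemma 1(a), part (a) cannot be improved to smaller delays for all slices. The gain comes from how each slice's delay is distributed among its users. A positive fraction of them arrive while their slice is uncongested, and the others bear the waiting.

*Proof:* Let $z^\epsilon_v(s)$ be the value of $\epsilon\,\mathbb EN^v/\mu_v$ under SCS with shares $s$, and let $\hat z_v^\epsilon$ be its value under DPS. By Little's law, (a) says that $z^\epsilon(s^\epsilon)=\hat z^\epsilon$. By Lemma 1(a), the two vectors always have the same sum.

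Under DPS, rate conservation and Lemma 1(c) give, for any $\eta>0$,
$$\rho^\epsilon_{vr}=\mathbb E\phi_{vr}\le C(\eta+\epsilon)+\frac{\theta_v}{\theta_{\min}}\,\frac{\epsilon\,\mathbb EN_{vr}}\eta .$$
Taking $\eta$ small, we find $\delta>0$ with $\hat z_v^\epsilon\ge\delta$ for all $v$ and all small $\epsilon$.

Under SCS, Theorem 1(a) and Lemma 1(a) give the implication
$$s^\epsilon\to s>0\ \text{ and }\ v\text{ is slack for all }w\quad\Longrightarrow\quad z_v^\epsilon(s^\epsilon)\to0 .\tag{12}$$

Let $\Lambda=\log(2/\rho_{\min})$. For $\sigma\in[0,\Lambda]^V$, put $s_v(\sigma)=e^{\sigma_v}/\sum_ue^{\sigma_u}$. These shares form a compact set of positive vectors.

For fixed $\epsilon$, the transition rates are continuous in $\sigma$. The stationary laws are unique and have uniformly bounded second moments. Hence $z^\epsilon(s(\sigma))$ is continuous in $\sigma$. Let $\Pi$ be the projection onto $[0,\Lambda]^V$. By Brouwer's theorem, the map
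$$\sigma\mapsto\Pi\big(\sigma+z^\epsilon(s(\sigma))-\hat z^\epsilon\big)$$
has a fixed point $\sigma^\epsilon$. Set $s^\epsilon=s(\sigma^\epsilon)$.

Suppose that $z^\epsilon(s^\epsilon)\ne\hat z^\epsilon$ along a sequence $\epsilon\to0$. The sums agree, so along a subsequence there are fixed $v$ and $u$ with $z_v^\epsilon(s^\epsilon)>\hat z_v^\epsilon$ and $z_u^\epsilon(s^\epsilon)<\hat z_u^\epsilon$. We may also assume that $s^\epsilon\to s$. The fixed-point equation forces $\sigma_v^\epsilon=\Lambda$ and $\sigma_u^\epsilon=0$, so $s_v=2s_u/\rho_{\min}$. Every feasible $p$ then satisfies
$$\sum_r\rho_{vr}p_r\le|p|\le s_u/\rho_{\min}<s_v .$$
By (12), $z^\epsilon_v(s^\epsilon)\to0$, contradicting $z_v^\epsilon(s^\epsilon)>\delta$. This proves (a).

Now let $s$ be any limit point of $s^\epsilon$. As in the proof of Theorem 3(c), heterogeneity implies that some slice $u$ is not dominant. If another slice were dominant, then $u$ would always be slack by Proposition 1(a). By (12), this would contradict $z^\epsilon_u(s^\epsilon)=\hat z_u^\epsilon\ge\delta$.

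So no slice is dominant, and Theorem 3(a) applies along every subsequence on which $s^\epsilon$ converges. By compactness, $\liminf_{\epsilon\to0}\min_{v,r}\Gamma_{vr}>0$, which proves (b). ∎

## VI. Conclusions and Future Work

In the parallel-resource model studied here, SCS assigns congestion to slices through a second proportional fairness problem, posed on the transposed network. When the traffic mix differs across resources, suitable shares leave each slice uncongested with positive probability. This gives an unbounded gain in perceived throughput over DPS at identical slice mean delays.

Three cases remain open. First, our entropy function requires service rates of the product form $\mu_v\kappa_r$, so arbitrary class-dependent means and non-exponential workloads need another argument. Second, for degenerate shares, Theorem 1 places the limit among the multipliers of (3) but does not select one. Third, we have not treated users who need several resources at once, as in the fronthaul and backhaul experiments of [1]. There a resource can idle while work for it is waiting, so Lemma 1 and identity (9) no longer apply.
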